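# The Price of No-Harm Recommendation under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender trained on confounded logs should be no worse than the model it replaces, and it should be close to the best model in its class. The Benchmarked Robust Deconfounder (BRD) of Ding et al. addresses the first requirement. This work determines how well the second can be met at the same time. We consider squared loss, bounded independent feedback, and inverse propensities known to lie in intervals with endpoint ratio $\Lambda$. All guarantees are worst-case over benchmarks and hold up to a vanishing additive term.

For rank-$k$ matrix factorization, the worst-case ratio between the loss of BRD-IPS and the best loss is exactly $\Lambda^2$. The optimal ratio among all no-harm learners is exactly $\Lambda-1+1/\Lambda$. No learner with output rank $k$ attains it, whereas a new learner with output rank $3k$ does. We also determine the whole frontier between harm and accuracy, and the optimal no-harm ratio when the nominal propensities are exactly correct. The results assume global optimization over the model class.

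**CCS CONCEPTS:** Information systems → Recommender systems.

**KEYWORDS:** Recommendation, Unmeasured confounder, No-harm learning, Lower bound

## 1 INTRODUCTION

Recommender systems learn from feedback on the items that users were shown. When an unrecorded variable affects both exposure and feedback, even unlimited logs do not identify user preferences. Sensitivity analysis bounds this effect by a parameter $\Gamma$ and asks what can still be guaranteed. Two kinds of methods are most relevant here.

- *Worst-case* methods minimize the largest loss or regret over the admissible propensities [1, 7, 14].
- *Benchmarked* methods minimize the largest loss relative to an existing model [7, 10, 11]. In particular, Ding et al. [7] propose BRD to avoid a trade-off between robustness and accuracy, and give it a "no-harm" guarantee.

No-harm alone is easy to achieve, since a learner can return the benchmark. Its value depends on how much accuracy can be guaranteed with it. We measure accuracy by the *oracle factor*, the worst-case ratio between the learner's loss and the best loss in the model class.

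We find that the trade-off cannot be avoided, and that BRD-IPS pays much more than is necessary (Table 1). To reach the optimum we construct the *Envelope Deconfounder* (ED). It learns upper and lower envelopes of the mean feedback, fits a small ensemble to their midpoint, and moves the benchmark toward that ensemble.

**Table 1: Oracle factors for rank-$k$ matrix factorization under squared loss, in the limit of small nominal propensity, where $\Lambda\to\Gamma^2$.**

| Learner | Oracle factor | $\Gamma=1.2$ | $\Gamma=2$ |
|---|---|---|---|
| BRD-IPS | $\Gamma^4$ | 2.07 | 16 |
| Any no-harm learner of rank $k$ | $\ge\Gamma^2$ | $\ge1.44$ | $\ge4$ |
| **Optimal no-harm learner (ED, rank $3k$)** | $\Gamma^2-1+\Gamma^{-2}$ | 1.13 | 3.25 |
| Optimal learner when harm is allowed | $(\Gamma+\Gamma^{-1})^2/4$ | 1.03 | 1.56 |

In the model of Section 2, our contributions are as follows:

- We determine the oracle factor of BRD-IPS and the exact frontier between harm and accuracy over all learners.
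- We attain the no-harm optimum with a mixture of three models, and give a finite-sample bound for general model classes.
- We prove lower bounds on the output rank. We also find the no-harm optimum under exactly correct nominal propensities.

## 2 PROBLEM FORMULATION

Let $\mathcal D=\mathcal U\times\mathcal I$ and $N=|\mathcal D|\ge3$. We treat the measured features as fixed. Each user-item pair $j$ has the following components:

- *Unmeasured confounder*: $h_j$.
- *Treatment*: the exposure $o_j\in\{0,1\}$.
- *Potential outcome*: the feedback $r_j\in[-1,1]$ under exposure, with mean $\mu_j$ and $o_j\perp r_j\mid h_j$.
- *True weight*: $\tilde w_j=1/\mathbb P(o_j=1\mid h_j)$.

The triples $(h_j,o_j,r_j)$ are independent across pairs. The *log* is $(o_j,o_jr_j)_{j\in\mathcal D}$. As in Theorems 4.1 and 4.2 of [7], we know intervals containing the true weights:

$$1\le a_j\le\tilde w_j\le b_j\le C,\qquad b_j\le\Lambda a_j. \tag{1}$$

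Here $\Lambda>1$. A nominal propensity $p$ and a sensitivity parameter $\Gamma$ give

$$a=1+(1/p-1)/\Gamma,\qquad b=1+(1/p-1)\Gamma, \tag{2}$$

so $b/a$ increases to $\Gamma^2$ as $p\to0$. The nominal propensity need not equal $\mathbb P(o_j=1)$, except in Theorem 4.4. We write

$$\chi=(\Lambda-1)/\sqrt\Lambda,\qquad\text{so that}\qquad 1+\chi^2=\Lambda-1+1/\Lambda.$$

Models are matrices indexed by $\mathcal D$. Products, absolute values and positive parts are entrywise. Let $\langle f,g\rangle=N^{-1}\sum_jf_jg_j$, with norm $\|\cdot\|$. The expected ideal loss of a fixed model is

$$\mathcal L(f)=\mathbb E\|f-r\|^2=\|f-\mu\|^2+\mathbb E\|r-\mu\|^2.$$

We are given a compact class $\mathcal F\subset[-1,1]^{\mathcal D}$ and a benchmark $f_0\in\mathcal F$. Let $f^*$ minimize $\mathcal L$ over $\mathcal F$, with value $\mathcal L^*$. We do not assume $\mu\in\mathcal F$. A *learner* is any possibly randomized map from the log and benchmark to $\hat f\in[-1,1]^{\mathcal D}$.

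**The MF setting.** Optimality is stated for matrix factorization with $n$ users and $n$ items, as $n\to\infty$. The class $\mathcal F_k$ consists of the matrices in $[-1,1]^{\mathcal D}$ of rank at most $k$. The rank $k\ge1$ and a common interval $[a,b]$ with $b=\Lambda a$ are fixed. For $H,R\ge1$, a learner has *guarantee* $(H,R)$ if

$$\mathbb E\,\mathcal L(\hat f)\le\min\{H\mathcal L(f_0),\,R\mathcal L^*\}+o(1),$$

uniformly over laws satisfying (1) and over $f_0\in\mathcal F_k$. It is *no-harm* if it has such a guarantee with $H=1$.

## 3 PROPOSED METHOD

### 3.1 Motivation

BRD-IPS [7] minimizes over $\mathcal F$ the objective

$$\Psi(f)=\frac1N\sum_j o_j\max_{w\in[a_j,b_j]}w\{(f_j-r_j)^2-(f_{0,j}-r_j)^2\}.$$

**Theorem 3.1.** *In the MF setting, BRD-IPS has guarantee $(1,\Lambda^2)$. It has no guarantee with $R<\Lambda^2$.*

The example behind this theorem exploits two weaknesses. First, the adversary may reweight whole blocks of pairs, although their sizes are known. Second, a rank-$k$ model cannot gradually replace one latent factor by another. The next two subsections address these in turn.

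### 3.2 Learning the Envelopes

Fix a harm tolerance $\tau\in[0,1)$. If $\tau=0$, set $m=K=2$. Otherwise set

$$m=1+\lceil2/(1-\tau)\rceil,\qquad K=2/\min\{\tau,1-\tau\}.$$

Let $\mathcal N$ be the size of a smallest $1/N$-net of $\mathcal F$ in the maximum norm. For a failure probability $\eta\in(0,1)$, put

$$d=\log\mathcal N+\log(N/\eta),\qquad\epsilon=(Cd/N)^{1/3}.$$

Constants in $O(\cdot)$ depend only on $\Lambda$ and $\tau$, unless stated otherwise. Define the directions and test weights

$$\mathcal V=\Big\{\sum_{l=1}^{m+2}t_lf_l:\ f_l\in\mathcal F,\ \sum_l|t_l|\le K\Big\},\qquad
\mathcal A=\{(v\pm|v'|)_+:\ v,v'\in\mathcal V\}.$$

For an imputation matrix $\lambda$, consider the pseudo-outcomes

$$U_j(\lambda)=\lambda_j+o_j\max_{w\in[a_j,b_j]}w(r_j-\lambda_j),\qquad
Z_j(\lambda)=\lambda_j+o_j\min_{w\in[a_j,b_j]}w(r_j-\lambda_j).$$

For any fixed $\lambda$, their expectations bound $\mu_j$ from above and below, as in [6]. The best imputations are quantiles, which cannot in general be estimated from one observation per pair. Steps 1 and 2 of Algorithm 1 instead improve the imputations until no test weight detects a further gain.

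**Algorithm 1: Envelope Deconfounder (ED)**

*Input:* log, intervals, benchmark $f_0$, tolerances $\tau$ and $\epsilon$.

1. Set $\lambda^+=0$. While some $\alpha\in\mathcal A$ and $f\in\mathcal F$ satisfy $\langle\alpha,U(\lambda^+)-U(f+\alpha/2)\rangle>\epsilon$, update
$$\lambda^+\leftarrow\lambda^++\tfrac{\alpha}{2K}(f+\alpha/2-\lambda^+).$$
2. Set $\lambda^-=0$. While some $\alpha\in\mathcal A$ and $f\in\mathcal F$ satisfy $\langle\alpha,Z(f-\alpha/2)-Z(\lambda^-)\rangle>\epsilon$, update
$$\lambda^-\leftarrow\lambda^-+\tfrac{\alpha}{2K}(f-\alpha/2-\lambda^-).$$
3. Set $U=U(\lambda^+)$, $Z=Z(\lambda^-)$, $y=(U+Z)/2$ and $\rho=(U-Z)/2$.
4. Compute $\bar z$ by Eq. (5) and $\theta$ by Eq. (6). Return $\hat f=f_0+\theta\bar z$.

Along $\mathcal V$, the squared error of the midpoint and the squared half-width are measured by

$$\delta=\max_{v\in\mathcal V}\{2\langle v,y-\mu\rangle-\|v\|^2\},\qquad
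\sigma=\max_{v\in\mathcal V}\{2\langle|v|,\rho\rangle-\|v\|^2\}.$$

Both are nonnegative. The sharp constants come from bounding their sum by the true optimal loss.

**Theorem 3.2 (envelope inequality).** *Assume (1) and $\epsilon\le1$. With probability at least $1-\eta$,*

$$\langle v,y-\mu\rangle\le\langle|v|,\rho\rangle+O(\epsilon)\quad\text{for all }v\in\mathcal V, \tag{3}$$

$$\delta\le\sigma+O(\epsilon),\qquad\delta+\sigma\le\tfrac12\chi^2\mathcal L^*+O(\epsilon). \tag{4}$$

### 3.3 Moving the Benchmark

Let $\bar y=y-f_0$ and $\mathcal Z=\{t(f-f_0):t\in[0,1],f\in\mathcal F\}$. Choose

$$(z_1,\dots,z_m)\in\arg\min_{\mathcal Z^m}\ \Big\|\sum_l(z_l-\bar y)\Big\|^2+\sum_l\|z_l-\bar y\|^2,\qquad\bar z=\frac1m\sum_lz_l. \tag{5}$$

If $\bar z=0$, set $\theta=1$. Otherwise let $A=\langle\bar z,\bar y\rangle$ and $B=\langle|\bar z|,\rho\rangle$, and let $\theta$ be the projection onto $[0,1]$ of

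$$\frac{2(A-B)}{\|\bar z\|^2}\quad(\tau=0),\qquad\frac{A-(1-\tau)B}{\|\bar z\|^2}\quad(\tau>0). \tag{6}$$

For $\tau=0$, this is the longest step that the envelopes certify as harmless. Before projection, it is twice the step that maximizes the certified gain.

## 4 THEORETICAL ANALYSIS

We first give the upper bound, and then show that its leading constants cannot be improved.

**Theorem 4.1 (generalization bound of ED).** *Assume (1) and $\epsilon\le1$. The output of ED is a convex combination of $m+1$ members of $\mathcal F$. With probability at least $1-\eta$,*

$$\mathcal L(\hat f)\le\mathcal L(f_0)+\frac{\tau^2\chi^2}{4}\mathcal L^*+O(\epsilon),$$

$$\mathcal L(\hat f)\le\Big(1+\frac{(2-\tau)^2\chi^2}{4}\Big)\mathcal L^*+O(\epsilon).$$

*This holds even if $f_0$ was trained on the same log.*

Rounding the two factors of a bounded rank-$k$ matrix gives $\log\mathcal N=O(k(|\mathcal U|+|\mathcal I|)\log N)$. With $n$ users and $n$ items and $\eta=1/N$, the remainder therefore vanishes whenever $Ck\log n=o(n)$. This allows sparse logs. For $\tau=0$, the output has rank at most $3k$.

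**Theorem 4.2 (exact frontier).** *In the MF setting, a learner with guarantee $(H,R)$ exists if and only if*

$$\sqrt{H-1}+\sqrt{R-1}\ge\chi\qquad\text{and}\qquad R\ge1+\chi^2/4.$$

*In particular, the optimal no-harm oracle factor is $\Lambda-1+1/\Lambda$, and ED attains it with rank at most $3k$.*

Thus requiring no harm multiplies the optimal relative excess loss $R-1$ by exactly four, at every confounding strength. The next theorem shows that additional rank is necessary.

**Theorem 4.3 (rank).** *In the MF setting:*

*(a) A learner with output rank at most $k$ and guarantee $(1,R)$ has $R\ge\Lambda$.*

*(b) For an integer $\ell\ge1$, a learner with output rank at most $\ell k$ and guarantee $(H,R)$ has*

$$R\ge1+\frac{\chi^2}{4}\Big(1+\frac1{4\ell-2}\Big).$$

By (a), as $\Lambda\to1$ the no-harm excess is at least $\Lambda-1$ at rank $k$, while it is only $(\Lambda-1)^2/\Lambda$ at rank $3k$. By (b), the frontier point indexed by $\tau$ requires $\ell>1/(12(1-\tau))$. ED uses rank at most $5k/(1-\tau)$. The necessary and sufficient rank is therefore $\Theta(k/(1-\tau))$.

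Finally, the price of no-harm persists when the nominal propensity is exactly correct.

**Theorem 4.4 (exact nominal propensities).** *In the MF setting, let $a,b$ be given by (2), with $0<p<1$ and $\Gamma>1$. Restrict the laws to those with $\mathbb P(o_j=1)=p$ for all $j$.*

*(a) The optimal no-harm oracle factor is $1+\chi_0^2$, where*

$$\chi_0^2=(\Lambda-1/\Lambda)(1-pa).$$

*It is attained with rank at most $3k$.*

*(b) Every guarantee of BRD-IPS has $R\ge(1+\Lambda)/(4pa)$.*

As $p\to0$, the optimum tends to $1+(\Gamma^2-\Gamma^{-2})(1-1/\Gamma)$, which is of order $\Gamma^2$. The lower bound for BRD-IPS tends to $(\Gamma^3+\Gamma)/4$.

## 5 RELATED WORK

We review the work closest to our question and the sources of our tools.

**Unmeasured Confounding in Recommendation.** Ding et al. [7] bound the loss of BRD relative to its benchmark. Li [11] develops pair-specific sensitivity parameters and a benchmarked variant. Theorem 4.1 allows pair-specific intervals. Other methods use randomized ratings [12], which lie outside our lower bounds.

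**Safe and Robust Learning.** The sensitivity model goes back to Tan [15]. Kallus and Zhou [10] establish confounding-robust improvement over a baseline policy, and Hess et al. [9] develop efficient estimation with sharp bounds. Ben-Michael et al. [4] bound the optimality gap of a safe policy by the size of a partially identified model class. That is the closest precedent we know for our question. Sahoo et al. [14] and Agarwal and Zhang [1] study worst-case risk and worst-case regret under reweighting. To our knowledge, the joint frontier and its rank requirements are new. The endpoint $1+\chi^2/4=(\Lambda+1)^2/(4\Lambda)$ is the classical Kantorovich constant of misweighted least squares.

**Tools.** The pseudo-outcomes follow Dorn, Guo and Kallus [6]. Steps 1 and 2 adapt the group-wise updates of [8, 16]. Criterion (5) is an equal-weight form of Q-aggregation [5], and using mixtures to overcome nonconvexity follows Audibert [2]. The constant $1/(m+1)$ in (8) below matches the optimal relative concavity that Liu and Barber [13] found for thresholding. Lemma A.4 is an instance of local concavity [3].

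## 6 CONCLUSION

Under squared loss and interval-bounded weights, the oracle factor of BRD-IPS for matrix factorization can be improved from $\Lambda^2$ to $\Lambda-1+1/\Lambda$ without giving up no-harm, and no further. Tripling the rank suffices, and keeping the rank unchanged does not.

These are worst-case statistical results. We do not give a polynomial-time implementation or an empirical evaluation, and we do not claim that the remainder $\epsilon$ is optimal. The smallest rank in $(k,3k]$ that attains the no-harm optimum remains open.

## A APPENDIX

### A.1 Theoretical Proof

Write $\omega_j=o_j\tilde w_j$. Conditioning on $h_j$ gives $\mathbb E[\omega_jr_j^s]=\mathbb E[r_j^s]$ for $s=0,1,2$, and $\mathbb E\omega_j^2\le C$.

**Lemma A.1 (concentration).** *Suppose $\epsilon\le1$. Let $\xi_j$ be a function of $(h_j,o_j,r_j)$ with $|\xi_j|=O(\omega_j)$. Let $\mathcal G$ be a fixed class with entries $O(1)$ that has a maximum-norm net of radius $O(1/(\epsilon N))$ and log-size $O(d/\epsilon)$. With probability at least $1-\eta/10$,*

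$$\sup_{g\in\mathcal G}|\langle g,\xi-\mathbb E\xi\rangle|=O(\epsilon).$$

*Proof.* Each summand has range and variance $O(C)$. On the net, Bernstein's inequality and a union bound give

$$O\Big(\sqrt{Cd/(\epsilon N)}+Cd/(\epsilon N)\Big)=O(\epsilon).$$

Passing from the net to $\mathcal G$ costs $O(C/(\epsilon N))=O(\epsilon^2)$. □

Expanding the square and applying the lemma to $\xi=\omega,\omega r,\omega r^2$ yields

$$\sup_{f\in\mathcal F}|\langle\omega,(f-r)^2\rangle-\mathcal L(f)|=O(\epsilon). \tag{7}$$

In the MF setting we take $\eta=1/N$. Since losses are bounded, high-probability bounds then give bounds in expectation.

**Lemma A.2 (pointwise inequality).** *Let $0<a<b$, $w\in[a,b]$, $e\in\mathbb R$, $x>0$ and $c,\alpha,\alpha'\ge0$. Put*

$$\begin{aligned}\Phi(w)={}&\alpha\big[(b-w)(2e-c\alpha)_++(w-a)(c\alpha-2e)_+\big]\\&+\alpha'\big[(w-a)(2e+c\alpha')_++(b-w)(-2e-c\alpha')_+\big].\end{aligned}$$

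*Then $\Phi(w)\le wxe^2+\nu(w)(\alpha^2+\alpha'^2)$, where $\nu$ is the affine function with*

$$\nu(a)=\Big(\frac{(b-a)^2}{ax}-c(b-a)\Big)_+,\qquad\nu(b)=\frac{(b-a)^2}{bx}+c(b-a).$$

*Proof.* Both sides are affine in $w$, so it suffices to check the endpoints.

At $w=a$ with $e\ge0$, we have $\Phi=(b-a)\alpha(2e-c\alpha)_+$. The claim follows from $2(b-a)\alpha e\le axe^2+(b-a)^2\alpha^2/(ax)$. The case $e<0$ is symmetric.

At $w=b$, replace by zero each of $\alpha,\alpha'$ whose bracket vanishes. This does not increase the right side, and with these values

$$\Phi=(b-a)\big[c(\alpha^2+\alpha'^2)+2e(\alpha'-\alpha)\big].$$

The cross term is at most $bxe^2+(b-a)^2(\alpha'-\alpha)^2/(bx)$. Finally, $(\alpha'-\alpha)^2\le\alpha^2+\alpha'^2$. □

**Lemma A.3 (ensemble).** *Let $G(z)=2\langle z,\bar y\rangle-\|z\|^2$. Suppose $\theta\in[0,1]$, $\beta\in(0,1)$ and $\beta\theta\le(m-1)/(m+1)$. For every $z\in\mathcal Z$,*

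$$G(z)-G(\theta\bar z)+\beta\|z-\theta\bar z\|^2\le\frac{G(\bar z)-G(\theta\bar z)}{1-\beta}.$$

*Proof.* Replacing $z_l$ by $z'\in\mathcal Z$ changes the objective in (5) by

$$2\langle z'-z_l,\ m(\bar z-\bar y)+z'-\bar y\rangle\ge0.$$

Averaging over $l$ and rearranging gives

$$\langle\bar y-\bar z,z'-\bar z\rangle\le\frac{\|z'-\bar z\|^2}{m+1}. \tag{8}$$

Hence $G(\bar z+s(z'-\bar z))\le G(\bar z)$ for every $s\ge2/(m+1)$. Take $s=1-\beta\theta$ and $z'=(1-\beta)z/s$, which belongs to $\mathcal Z$. We obtain

$$G(\bar z)\ge G((1-\beta)z+\beta\theta\bar z)=(1-\beta)G(z)+\beta G(\theta\bar z)+\beta(1-\beta)\|z-\theta\bar z\|^2.$$

Subtract $G(\theta\bar z)$ and divide by $1-\beta$. □

In the block constructions, $n$ runs through multiples of the number of groups. Split users and items into $k+1$ equal groups. Let $D(s,t)$ equal $s$ on the first $k$ diagonal blocks, $t$ on the last, and zero elsewhere.

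**Lemma A.4 (stability).** *If $0\le t<s$ and $f$ has rank at most $k$, then*

$$\|f-D(s,t)\|^2-\|D(0,t)\|^2\ge(1-t/s)\|f-D(s,0)\|^2.$$

*Proof.* Put $g=f-D(s,0)$. By the Eckart–Young theorem, $D(s,0)$ is a best rank-$k$ approximation to $D(s,s)$. Thus $2\langle g,D(0,s)\rangle\le\|g\|^2$. The left side of the claim equals $\|g\|^2-2(t/s)\langle g,D(0,s)\rangle$. □

**Proof of Theorem 3.1.** Write $e(f)=(f-r)^2$. Since the true weights are admissible,

$$\langle\omega,e(\hat f)-e(f_0)\rangle\le\Psi(\hat f)\le\Psi(f_0)=0.$$

Together with (7), this gives $H=1$.

The function $\psi(x)=\max\{ax,bx\}$ satisfies $ae\le\psi(e-e_0)-\psi(-e_0)\le be$ for $e\ge0$. Hence $\Psi(\hat f)\le\Psi(f^*)$ implies $a\langle o,e(\hat f)\rangle\le b\langle o,e(f^*)\rangle$. It follows that $\langle\omega,e(\hat f)\rangle\le\Lambda^2\langle\omega,e(f^*)\rangle$, and (7) gives $R=\Lambda^2$.

For the lower bound, fix $s\in(1/\Lambda,1)$. Take deterministic feedback $r=D(s,1)$ and $f_0=D(s,0)$. Let $\tilde w=b$ on the last diagonal block and $\tilde w=a$ elsewhere.

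Assign $\zeta=\Lambda^{1/2}$ to users and items in the first $k$ groups, and $\zeta=\Lambda^{-1/2}$ to the others. The weights $\tilde w_{ui}\zeta_u\zeta_i$ all lie in $\{a,b\}$. Let $T$ multiply entry $(u,i)$ by $\sqrt{\zeta_u\zeta_i}$, which preserves rank. Using these weights in $\Psi$ and applying Lemma A.1, with probability tending to one,

$$0\ge\Psi(\hat f)\ge\|T\hat f-Tr\|^2-\|Tf_0-Tr\|^2-o(1).$$

Here $Tr=D(s\sqrt\Lambda,1/\sqrt\Lambda)$ and $s\sqrt\Lambda>1/\sqrt\Lambda$. Lemma A.4 gives $\|\hat f-f_0\|\to0$ in probability, so $\mathbb E\mathcal L(\hat f)\to(k+1)^{-2}$. Fitting every diagonal block except the first shows $\mathcal L^*\le s^2(k+1)^{-2}$. Thus $R\ge s^{-2}$. Let $s\downarrow1/\Lambda$. □

**Proof of Theorem 3.2.** *Number of updates.* Since $0\le\alpha\le2K$, every update is an entrywise convex combination. So $|\lambda_j^\pm|\le1+K$.

The function $U_j$ is convex in $\lambda_j$. Each update in Step 1 therefore decreases $\langle1,U(\lambda^+)\rangle$ by more than $\epsilon/(2K)$. By concavity, each update in Step 2 increases $\langle1,Z(\lambda^-)\rangle$ by more than that amount. Both $|U_j|$ and $|Z_j|$ are at most $(2+K)(1+\Lambda\omega_j)$, so the loops terminate. Lemma A.1 with $\mathcal G=\{1\}$ gives $\langle1,\omega\rangle=O(1)$. On this event, each loop makes at most a fixed number $M=O(1/\epsilon)$ of updates.

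*Concentration.* Let $\mathcal H$ contain all matrices $f\pm\alpha/2$ and all matrices reachable from zero by at most $M$ updates with arbitrary $(\alpha,f)$. This class does not depend on the log.

The classes $\mathcal F$ and $\mathcal A$ have nets of radius $O(1/N)$ and log-size $O(d)$. In the maximum norm, an update is 1-Lipschitz in $\lambda$ and $O(1)$-Lipschitz in $(\alpha,f)$. So $\mathcal H$ has a net of radius $O(M/N)$ and log-size $O(Md)$. Lemma A.1 therefore applies to products of two members of $\{1\}\cup\mathcal F\cup\mathcal A\cup\mathcal H$.

Put $Y(\lambda)=\lambda+\omega(r-\lambda)$. Applying the lemma with $\xi=\omega,\omega r,\omega r^2$ gives (7) and, uniformly over $\alpha\in\mathcal A$ and $\lambda\in\mathcal H$,

$$\langle\alpha,Y(\lambda)-\mu\rangle=O(\epsilon),\qquad\langle\omega,\alpha^2\rangle=\|\alpha\|^2+O(\epsilon). \tag{9}$$

*Validity.* We have $Z(\lambda)\le Y(\lambda)\le U(\lambda)$ entrywise. Thus, for every $\alpha\in\mathcal A$,

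$$\langle\alpha,U-\mu\rangle\ge-O(\epsilon),\qquad\langle\alpha,\mu-Z\rangle\ge-O(\epsilon). \tag{10}$$

Now (3) follows from the identity

$$\langle|v|,\rho\rangle-\langle v,y-\mu\rangle=\langle v_+,\mu-Z\rangle+\langle(-v)_+,U-\mu\rangle.$$

In turn, (3) implies $\delta\le\sigma+O(\epsilon)$.

*Width.* Let $\alpha,\alpha'\in\mathcal A$. The stopping rules and (9) give

$$\begin{aligned}&2\langle\alpha,U-\mu\rangle+2\langle\alpha',\mu-Z\rangle\\&\quad\le2\langle\alpha,(U-Y)(f^*+\alpha/2)\rangle+2\langle\alpha',(Y-Z)(f^*-\alpha'/2)\rangle+O(\epsilon).\end{aligned}$$

The $j$th summand on the right is $o_j\Phi(\tilde w_j)$, with $c=1$ and $e=r_j-f_j^*$. Enlarging $b_j$ to $\Lambda a_j$ can only increase it. With $b=\Lambda a$ and $x=\chi^2$, Lemma A.2 has $\nu(a)=a$ and $\nu(b)=b$. The summand is therefore at most $\omega_j(\chi^2e^2+\alpha_j^2+\alpha_j'^2)$. By (7) and (9),

$$2\langle\alpha,U-\mu\rangle+2\langle\alpha',\mu-Z\rangle\le\chi^2\mathcal L^*+\|\alpha\|^2+\|\alpha'\|^2+O(\epsilon). \tag{11}$$

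For $v,v'\in\mathcal V$, we have

$$2\langle v,y-\mu\rangle+2\langle|v'|,\rho\rangle=\langle|v'|+v,U-\mu\rangle+\langle|v'|-v,\mu-Z\rangle.$$

The positive and negative parts of $|v'|\pm v$ belong to $\mathcal A$. Discard the negative parts using (10), and apply (11) to the positive parts. Since

$$\||v'|+v\|^2+\||v'|-v\|^2=2\|v\|^2+2\|v'\|^2,$$

the expression is at most $\frac12\chi^2\mathcal L^*+\|v\|^2+\|v'\|^2+O(\epsilon)$. Maximizing over $v$ and $v'$ proves (4). □

**Proof of Theorem 4.1.** By construction, $\hat f$ is a convex combination of $f_0$ and $m$ other models. Work on the event of Theorem 3.2, which does not involve $f_0$. For any $z$,

$$\mathcal L(f_0+z)-\mathcal L(f_0)=-G(z)+2\langle z,y-\mu\rangle.$$

Put $X=\langle\bar z,y-\mu\rangle$. Then $X\le B+O(\epsilon)$ by (3), and

$$\mathcal L(\hat f)-\mathcal L(f_0)=\theta^2\|\bar z\|^2-2\theta A+2\theta X. \tag{12}$$

Also put

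$$\Delta=G(\bar z)-G(\theta\bar z)=(1-\theta)\big(2A-(1+\theta)\|\bar z\|^2\big).$$

For $\beta\in(0,1)$, the choice $v=\beta(\hat f-f^*)\in\mathcal V$ in the definition of $\delta$ gives

$$2\langle\hat f-f^*,y-\mu\rangle\le\delta/\beta+\beta\|\hat f-f^*\|^2.$$

Lemma A.3 with $z=f^*-f_0$ now yields

$$\mathcal L(\hat f)-\mathcal L^*\le\frac\delta\beta+\frac\Delta{1-\beta}\qquad\text{whenever }\beta\theta\le\frac{m-1}{m+1}. \tag{13}$$

Note that (12) vanishes when $\theta=0$, and $\Delta$ vanishes when $\theta=1$.

*Case $\tau=0$.* If $\theta>0$, then $2A\ge2B+\theta\|\bar z\|^2$. So (12) is at most $2\theta(X-B)\le O(\epsilon)$.

If $\theta<1$, then $2A\le2B+\theta\|\bar z\|^2$, and

$$\Delta\le(1-\theta)(2B-\|\bar z\|^2)\le(1-\theta)\sigma.$$

Take $\beta=1/(2+\theta)$, so that $\beta\theta\le1/3$. By (13) and (4),

$$\begin{aligned}\mathcal L(\hat f)-\mathcal L^*&\le(2+\theta)\delta+\frac{(2+\theta)(1-\theta)}{1+\theta}\sigma\\&\le(2+\theta)\delta+(2-\theta)\sigma\\&\le2(\delta+\sigma)+O(\epsilon)\le\chi^2\mathcal L^*+O(\epsilon).\end{aligned}$$

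*Case $\tau>0$.* Put $\kappa=1-\tau$. By (4), $\delta\le\chi^2\mathcal L^*/4+O(\epsilon)$.

If $\theta>0$, then $A\ge\kappa B+\theta\|\bar z\|^2$. Since $\theta\bar z/\tau\in\mathcal V$, expression (12) is at most

$$2\tau\theta X-\theta^2\|\bar z\|^2+O(\epsilon)\le\tau^2\delta+O(\epsilon).$$

This proves the first bound.

If $\theta<1$, then $A\le\kappa B+\theta\|\bar z\|^2$. Since $(1-\theta)\bar z/\kappa\in\mathcal V$,

$$\Delta\le2\kappa(1-\theta)B-(1-\theta)^2\|\bar z\|^2\le\kappa^2\sigma.$$

The choice $\beta=1/(1+\kappa)$ is allowed in (13) because $m\ge1+2/\kappa$. Hence

$$\mathcal L(\hat f)-\mathcal L^*\le(1+\kappa)\big[\kappa(\delta+\sigma)+(1-\kappa)\delta\big]\le\frac{(1+\kappa)^2\chi^2}4\mathcal L^*+O(\epsilon).\qquad\square$$

**Proof of Theorem 4.2.** *Necessity.* Define two laws $P_+$ and $P_-$ for one pair, with $h=r\in\{-1,1\}$. Under $P_\pm$, the value $\pm1$ has probability $b/(a+b)$ and weight $b$. The opposite value has probability $a/(a+b)$ and weight $a$.

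Under either law, each value appears in the log with probability $1/(a+b)$. The logs are therefore identically distributed. The means are $\pm t$, where $t=(b-a)/(b+a)$. The common variance is $V=1-t^2$, and $4t^2/V=\chi^2$.

Give all pairs the same one of these laws, and take $f_0\equiv-t$. In both cases $\mathcal L^*=V$. Under $P_-$ we also have $\mathcal L(f_0)=V$. With $H'=\min\{H,R\}$, the guarantee implies

$$\mathbb E\|\hat f+t\|^2\le(H'-1)V+o(1),\qquad\mathbb E\|\hat f-t\|^2\le(R-1)V+o(1).$$

Both expectations concern the same distribution of $\hat f$. The triangle inequality gives $\sqrt{H'-1}+\sqrt{R-1}\ge\chi$, which implies both conditions.

*Sufficiency.* If $\tau=2\sqrt{H-1}/\chi<1$, apply Theorem 4.1 with this $\tau$ and use $\mathcal L^*\le\mathcal L(f_0)$. Otherwise, let the tolerance increase to one with $n$, slowly enough that the remainder still vanishes. Since $\mathcal L^*$ is bounded, this gives guarantee $(1+\chi^2/4,\,1+\chi^2/4)$. □

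**Proof of Theorem 4.3.** Pairs with deterministic feedback receive weight $a$.

(a) Let $q=1/(1+\Lambda)$, fix $s\in(q,1)$, and take $f_0=D(s,0)$. Outside the last diagonal block, let the feedback equal $f_0$. On that block use $P_+$ or $P_-$, with the value $-1$ replaced by $0$. The two logs have the same law.

Under $P_-$, we have $\mu=D(s,q)$. No-harm and Lemma A.4 force $\mathbb E\|\hat f-f_0\|^2\to0$. The same convergence then holds under $P_+$, where

$$(k+1)^2\mathcal L(f_0)=1-q,\qquad(k+1)^2\mathcal L^*\le q(1-q)+s^2.$$

The second bound comes from fitting the mean on every diagonal block except the first. Letting $s\downarrow q$ gives $R\ge(1-q)/q=\Lambda$.

(b) Split users and items into $g=2\ell k$ equal groups. Arrange the group indices in $k$ clusters of size $2\ell$, and give them independent uniform signs $s_1,\dots,s_g$.

With $t$ as above, let the feedback be $t$ on diagonal blocks and zero between clusters. On a block $(l,l')$ with $l\ne l'$ in the same cluster, use $P_{s_ls_{l'}}$. Take $f_0=0$. For every choice of signs, $\mu$ has rank $k$, so

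$$\mathcal L^*=(2\ell-1)V/g.$$

The log, and hence $\hat f$, is independent of the signs. The average $\bar\mu$ of $\mu$ over the signs equals $t$ on diagonal blocks and zero elsewhere. It has $g$ equal nonzero singular values, while $\hat f$ has rank at most $g/2$. Thus $\|\hat f-\bar\mu\|^2\ge t^2/(2g)$. Averaging over the signs,

$$\mathbb E\|\hat f-\mu\|^2=\mathbb E\|\hat f-\bar\mu\|^2+\mathbb E\|\mu-\bar\mu\|^2\ge\frac{t^2}{2g}+\frac{(2\ell-1)t^2}{g}.$$

Divide by $\mathcal L^*$ and use $t^2/V=\chi^2/4$. □

**Proof of Theorem 4.4.** Constants in this proof may depend on $p$ and $\Gamma$.

(a) For the upper bound, run ED with $\tau=0$, replacing $f\pm\alpha/2$ by $f\pm c\alpha/2$, where $c=(\Lambda-1)/\chi_0^2$. The imputations remain bounded, so the bounds on the number of updates and (7), (9), (10) still hold.

With $x=\chi_0^2$, Lemma A.2 has $\nu(w)=(w-a)/(1-pa)$. Since $\mathbb Eo_j=p$, we have $\mathbb E[o_j\nu(\tilde w_j)]=1$. One more application of Lemma A.1 gives, uniformly over $\alpha\in\mathcal A$,

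$$\langle o\,\nu(\tilde w),\alpha^2\rangle=\|\alpha\|^2+O(\epsilon).$$

Thus (11), and hence (4), holds with $\chi_0$ in place of $\chi$. The proof of Theorem 4.1 then gives guarantee $(1,1+\chi_0^2)$.

For the lower bound, put $\pi=1/(1+\Gamma)$. By (2), $p\pi(b-a)=1-pa$. Let $h\in\{1,2,3\}$ and $(\pi_1,\pi_2,\pi_3)=(\pi,\pi,1-2\pi)$. A weight vector $w$ defines

$$\mathbb P(h=l)=p\pi_lw_l,\qquad\mathbb P(o=1\mid h=l)=1/w_l. \tag{14}$$

The choices $w=(b,a,a)$ and $w=(a,b,a)$ give probability laws $Q$ and $Q'$, both with exposure probability $p$. Under both, set

$$r=\frac1\Lambda\Big(\frac{Q'(h)}{Q(h)}-1\Big)\in[-1,1].$$

The logs are identically distributed, and

$$\sum_l\frac{(Q'(l)-Q(l))^2}{Q(l)}=p\pi(b-a)^2\Big(\frac1a+\frac1b\Big)=\chi_0^2.$$

So $r$ has mean zero and variance $\chi_0^2/\Lambda^2$ under $Q$, and mean $\chi_0^2/\Lambda$ under $Q'$. Give all pairs the same one of these laws, and take $f_0\equiv\chi_0^2/\Lambda$. No-harm under $Q'$ forces $\mathbb E\|\hat f-f_0\|^2\to0$. Under $Q$, we have $\mathcal L(f_0)/\mathcal L^*=1+\chi_0^2$.

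(b) Let $q=1/(1+\Lambda)$. Use (14) with proportions $(\pi,q,1-\pi-q)$ and weights $(b,a,a)$. Take $r=\mathbf 1\{h=2\}$ and $f_0\equiv1/2$.

In $\Psi$, choose weight $b$ when $r=1$ and weight $a$ when $r=0$. Since $qb=(1-q)a$, Lemma A.1 gives, with probability tending to one,

$$0\ge\Psi(\hat f)\ge2pqb\,\|\hat f-f_0\|^2-o(1).$$

Hence $\mathbb E\mathcal L(\hat f)\to1/4$. On the other hand, $\mathcal L^*\le\mathcal L(0)=pqa$. Therefore $R\ge(1+\Lambda)/(4pa)$. □
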